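# HOW MANY STATISTICS DOES A CONSERVATIVE APPROXIMATION OF MODEL NEED?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Parameter estimation, recursive algorithms, model approximation, exponential family, logistic regression, lower bounds.

## Abstract

Kulhavý's recursive estimator replaces a model by an exponential family that must never overstate relative entropy. We determine the cost of this requirement for regression with $d$ independent uniform $\pm1$ regressors, $\pm1$ coefficients, a finite response and a smooth Lipschitz log-likelihood. Without the requirement, polynomially many statistics give any fixed accuracy. With it, as $d\to\infty$, no choice of $\exp(c\sqrt d)$ statistics does better than a log-likelihood of bandwidth $2c/\pi$. For $c>0$ and under a nondegeneracy condition, randomized statistics attain this bound. For logistic regression with signal strength $\tau$, the least number of possibly randomized statistics giving a mean loss of $\varepsilon$ nats per observation is $(1/\varepsilon)^{(\tau/2+o(1))\sqrt d}$, where first $d\to\infty$ and then $\varepsilon\to0$.

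## 1 Introduction

An estimator that keeps only a few running averages of the data should not claim more certainty than those averages justify. Kulhavý [1] turned this principle into a design rule. The model is projected onto an exponential family, and the origin of the family is chosen so that the projection never increases the relative entropy between data and model. We call such an approximation *conservative*. A covariance inequality sufficient for it is given in [1]. The same inequality has since been studied in the theory of e-values [2].

It is suggested in [1] that enriching the statistic brings the approximate posterior closer to the true one, but no rate is given. Experience with unrestricted approximation is encouraging. For generalized linear models, polynomial statistics of low degree have been analysed and used successfully [3]. We are not aware of an earlier lower bound on the dimension of a conservative approximation.

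The paper shows that conservativeness changes the required dimension from polynomial in the number $d$ of regressors to exponential in $\sqrt d$. We consider regression with binary regressors and coefficients, and find the limiting trade-off between dimension and accuracy. The impossibility half covers every statistic and every origin. The matching construction needs a nondegeneracy condition and a randomized statistic, which [1] does not consider. In logistic regression, a conservative estimator with $\exp(o(\sqrt d))$ statistics gains on average less than $8/\pi$ nats per observation in the limit, however strong the signal is.

Several tools come from complexity theory. Symmetrization combined with a trace-norm bound follows Razborov [4] (see also [5]). Random sampling of Fourier characters is due to Bruck and Smolensky [6]. The scale $\sqrt d$ is familiar from polynomial lower bounds for approximate counting [7]. Comparing the size of a polynomial on a disc and on a segment is a classical method, used for instance in [8].

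## 2 Conservative Approximation

Let the data be independent with a common positive distribution $S_\theta$ on a finite set $\mathcal X$, where $\theta$ ranges over a finite set $\mathcal T$. Expectation under $S_\theta$ is written $\mathrm E_\theta$. The estimator stores the sample average $\bar h$ of a function $h:\mathcal X\to\mathbb R^n$. Let $\mathcal R_{\bar h}$ be the set of distributions under which $h$ has mean $\bar h$. Let $D(\mathcal R_{\bar h}\|S)$ be the minimum of the relative entropy $D(R\|S)$ over this set.

A positive origin $O$ generates the family $O(x)\exp(\lambda\cdot h(x)-\psi(\lambda))$. Its member with the mean $\hat h(\theta)=\mathrm E_\theta h$ is denoted by $\hat S_\theta$, and its parameter by $\lambda(\theta)$. The approximation is *conservative* if it meets condition (14) of [1],
$$D(\mathcal R_{\bar h}\|\hat S_\theta)\le D(\mathcal R_{\bar h}\|S_\theta)\quad\text{for all }\theta\text{ and all possible }\bar h. \tag{1}$$

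We also admit *randomized* approximations. Each observation then passes through a channel that does not depend on $\theta$, and the scheme is applied to the finite-valued output $\tilde X$, with distribution $\tilde S_\theta$. The identity channel gives the scheme of [1].

When the data come from $S_a$, the approximate posterior log-odds of $a$ against $b$ grow at the rate $D(\hat S_a\|\hat S_b)$ per observation. The exact rate is $D(S_a\|S_b)$. We compare the *mean rates*, obtained by averaging over all pairs $(a,b)$.

We repeatedly use the entropy inequality
$$\mathrm E_R\,\phi\le D(R\|S)+\log\mathrm E_S\,e^{\phi}. \tag{2}$$

A *surrogate* is a collection of real functions $f_\theta$ on $\mathcal X$, to be used in place of the log-likelihoods. Its *rank* is the dimension of their span, and its rates are $\mathrm E_a(f_a-f_b)$. It is *safe* if
$$\mathrm E_b\exp(f_a-f_b)\le1\quad\text{for all }a\ne b, \tag{3}$$
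and *strictly safe* if all these inequalities are strict. This is the central condition of [9], imposed at every point of the model. It says that the odds in favour of a wrong parameter form a supermartingale.

**Lemma 1:** Every conservative approximation of dimension $n$, randomized or not, gives a safe surrogate of rank at most $n+1$ with the same rates.

*Proof:* The function $t=\log(\hat S_a/\hat S_b)$ is affine in $h$. Let $R$ be an empirical distribution with mean $\bar h$. Every $Q\in\mathcal R_{\bar h}$ satisfies $D(Q\|\hat S_b)=D(Q\|\hat S_a)+\mathrm E_Rt$. Hence (1) gives $\mathrm E_Rt\le D(R\|\tilde S_b)$. By continuity this holds for all $R$. The choice $R\propto\tilde S_be^t$ shows that $e^t$ has mean at most one under $\tilde S_b$.

Put $f_\theta(x)=\lambda(\theta)\cdot\mathrm E[h(\tilde X)\mid X=x]-\psi(\lambda(\theta))$. Jensen's inequality gives (3), and the matching of means gives $\mathrm E_a(f_a-f_b)=D(\hat S_a\|\hat S_b)$. ∎

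## 3 Regression Model

Let $\mathcal T=\{-1,1\}^d$. An observation $x=(\xi,y)$ consists of a regressor $\xi\in\{-1,1\}^d$ and a response $y$ in a fixed finite set $\mathcal Y$. Its distribution is
$$S_\theta(\xi,y)=2^{-d}q(y|g_\theta),\qquad g_\theta=\theta\cdot\xi/\sqrt d. \tag{4}$$
We assume throughout that $\ell(g,y)=\log q(y|g)$ has a bounded continuous derivative in $g\in\mathbb R$. The letter $C$ denotes constants that do not depend on $d$.

Let $I_d^*$ be the exact mean rate. Let $I_d(n)$ be the supremum of the mean rates of all conservative approximations of dimension at most $n$, including randomized ones.

Write $\gamma_d$ for the distribution of $g=\sum_i z_i/\sqrt d$, where the $z_i$ are independent uniform signs. For independent uniform $a,b,\xi$, the variables $g_a$ and $g_b$ are independent with distribution $\gamma_d$. A surrogate of the form $f_\theta=F(g_\theta,y)$ therefore has the mean rate
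$$J_d(F)=\sum_y\mathrm{Cov}_{\gamma_d}\bigl(q(y|g),F(g,y)\bigr). \tag{5}$$
Let $J(F)$ be the same expression with the standard normal distribution in place of $\gamma_d$. Then $I_d^*=J_d(\ell)\to J(\ell)$.

Let $G,H$ be jointly normal, each standard, with correlation $\rho$. We call $F$ *admissible* if
$$\Psi_\rho(F)=\sum_y\mathrm E\bigl[q(y|G)\,e^{F(H,y)-F(G,y)}\bigr]-1\le0\quad\text{for all }|\rho|<1. \tag{6}$$
This is the Gaussian form of (3).

The *spectrum* of a function is the support of its distributional Fourier transform. Let $\mathcal B_\omega$ consist of the real $F$ for which every $F(\cdot,y)$ has its spectrum in $[-\omega,\omega]$. By the Paley–Wiener–Schwartz theorem [10, Theorem 7.3.1], a function has this property exactly when it extends to an entire function bounded by $C(1+|\zeta|)^Ne^{\omega|\operatorname{Im}\zeta|}$ for some $N$. In particular, it and its derivative grow at most polynomially on the real line. Define
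$$I(\omega)=\sup\{J(F):F\in\mathcal B_\omega\text{ admissible}\}. \tag{7}$$

## 4 Data Compression Without the Restriction

We first check that neither compression nor projection is expensive in itself. For $A\subset\{1,\dots,d\}$ put $\chi_A(\xi)=\prod_{i\in A}\xi_i$.

**Theorem 1:** For every $\varepsilon>0$ there is an $r$, independent of $d$, with the following property. Let $h$ consist of the $O(d^r)$ functions $\chi_A(\xi)\mathbf 1\{y=y_0\}$ with $|A|\le r$ and $y_0\in\mathcal Y$. Let the origin be uniform. Then for all $a,b$
$$D(\mathcal R_{\hat h(a)}\|S_b)\ge D(S_a\|S_b)-\varepsilon,\qquad D(S_a\|\hat S_a)\le\varepsilon .$$

*Proof:* We use classical one-sided approximation. Fix $y$ and $\delta>0$. Restrict $\ell$ to a long interval centred at zero, extend it periodically by reflection, and approximate the extension uniformly. This gives a trigonometric polynomial $T$ with $|\ell-T|\le\delta(1+g^2)$ on $\mathbb R$.

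For even $r$, the Taylor polynomial of $T$ of degree $r-1$ has error at most $C^{r+1}g^r/r!$, where $C$ depends only on $T$. Adding and subtracting both error bounds gives polynomials $P^-\le\ell\le P^+$ of degree $r$. The $r$th moment of $\gamma_d$ is at most $r!/(r/2)!$. Choosing first $\delta$ and then $r$, we get
$$\sum_y\int(P^+-P^-)\,d\gamma_d\le\varepsilon\quad\text{for all }d.$$

The function $t=P^-(g_a,y)-P^+(g_b,y)$ is linear in $h$. It satisfies $t\le\log(S_a/S_b)$ and $\mathrm E_at\ge D(S_a\|S_b)-\varepsilon$. The first claim follows from (2).

The function $2^{-d}\exp P^-(g_a,y)$ has total mass at most one. Its normalization $W$ belongs to the exponential family and satisfies $D(S_a\|W)\le\varepsilon$. The distribution $\hat S_a$ minimizes this relative entropy over the family, which proves the second claim. ∎

The proof uses a minorant of $\ell$ for $a$ and a majorant for $b$. A conservative approximation has to use one function in both roles.

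## 5 Limits of Approximation

### 5.1 Symmetrization

**Lemma 2:** Given a safe surrogate of rank at most $n$ for the model (4), there is a safe surrogate of the form $F_d(g_\theta,y)$ with the same mean rate and the following properties. For every $y$,
$$\int F_d\,d\gamma_d=0,\qquad\int e^{|F_d|/2}\,d\gamma_d\le C, \tag{8}$$
and the polynomial $p_d(u)=\mathrm E\bigl[F_d(g,y)\prod_i(1+uz_i)\bigr]$ satisfies
$$|p_d(u)|\le C\sqrt n\quad\text{for complex }|u|\le1. \tag{9}$$
The constants depend only on $q$.

*Proof:* Subtract from every $f_\theta$ the average over $\theta$. This preserves safety and the rates, and does not raise the rank. For each $y$, (3) gives
$$\mathrm E_\xi\exp\bigl(\ell(g_b,y)+f_a(\xi,y)-f_b(\xi,y)\bigr)\le1 .$$
Averaging over $b$ and applying Jensen's inequality yields $\mathrm E_\xi e^{f_a}\le C$. Averaging over $a$ instead yields $\mathrm E_\xi\, q(y|g_b)e^{-f_b}\le1$. Since $1/q\le Ce^{C|g|}$, the Cauchy–Schwarz inequality gives $\mathrm E_\xi e^{-f_b/2}\le C$. Thus $\mathrm E_\xi e^{|f_\theta|/2}\le C$ for every $\theta$.

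For each signed permutation $\sigma$ of the coordinates, the surrogate $f_{\sigma\theta}(\sigma\xi,y)$ is safe and has the same mean rate. By convexity, the same is true of the average over $\sigma$. The group acts transitively on pairs $(\theta,\xi)$ with a given inner product. The average is therefore
$$F_d(g,y)=\mathrm E[f_\theta(\xi,y)\mid g_\theta=g],$$
where $\theta$ and $\xi$ are independent and uniform. This proves (8).

Write $f_\theta(\xi,y)=\sum_jc_j(\theta)b_j(\xi)$ with at most $n$ orthonormal functions $b_j$. Expanding the product in $p_d$, with $z_i=\theta_i\xi_i$, gives
$$p_d(u)=\sum_j\sum_Au^{|A|}\,\mathrm E(c_j\chi_A)\,\mathrm E(b_j\chi_A).$$
By Parseval's identity and the Cauchy–Schwarz inequality,
$$|p_d(u)|\le\sum_j\|c_j\|_2\le(n\,\mathrm Ef^2)^{1/2}\le C\sqrt n .\qquad ∎$$

### 5.2 Bandwidth

**Lemma 3:** Let $F_d$ satisfy (8) and (9) with $n=n_d$, where $\limsup(\log n_d)/\sqrt d\le c<\infty$. Then there are a subsequence and an $F\in\mathcal B_{2c/\pi}$ such that
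$$\int\phi_dF_d\,d\gamma_d\to\mathrm E[\phi(G)F(G,y)] \tag{10}$$
whenever $|\phi_d|\le Ce^{C|g|}$ and $\phi_d$ tends locally uniformly to a continuous $\phi$.

*Proof:* Fix $y$. By (8), the norms of $F_d$ in $L^2(\gamma_d)$ are bounded. Along a subsequence, the measures $F_d\gamma_d$ and $|F_d|\gamma_d$ therefore converge weakly. By the Cauchy–Schwarz inequality, the limits have square-integrable densities $F$ and $\bar F\ge|F|$ with respect to the normal distribution. The same inequality controls the tails and gives (10), both for $F_d$ and for $|F_d|$.

For real $u\in[-1,1]$, the product $\prod_i(1+uz_i)$ is a probability density whose relative entropy to the uniform distribution is at most $du^2$. Hence (2) and (8) give
$$|p_d(u)|\le\mathrm E\Bigl[|F_d|\prod_i(1+uz_i)\Bigr]\le2du^2+C. \tag{11}$$

Consider $p_d(u)/(\mathrm i+\sqrt d\,u)^2$ on the upper half of the unit disc. It is analytic there. Its modulus is at most $C$ on the diameter by (11), and at most $C\sqrt{n_d}$ on the arc by (9). The bounded harmonic function $(4/\pi)\operatorname{Im}\operatorname{artanh}u$ equals zero on the diameter and one on the arc. The maximum principle therefore gives, for $\operatorname{Im}\zeta\ge0$ and $|\zeta|<\sqrt d$,
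$$|p_d(\zeta/\sqrt d)|\le C|\mathrm i+\zeta|^2\exp\Bigl(\frac2\pi\log n_d\,\operatorname{Im}\operatorname{artanh}\frac{\zeta}{\sqrt d}\Bigr). \tag{12}$$

For fixed complex $\zeta$,
$$\prod_i\Bigl(1+\frac{\zeta z_i}{\sqrt d}\Bigr)=\Bigl(1-\frac{\zeta^2}d\Bigr)^{d/2}\exp\Bigl(g\sqrt d\,\operatorname{artanh}\frac\zeta{\sqrt d}\Bigr)\to e^{\zeta g-\zeta^2/2}.$$
By (10), $p_d(\zeta/\sqrt d)$ tends to the entire function $p=F*\varphi$, where $\varphi$ is the normal density. From (12) and complex conjugation,
$$|p(\zeta)|\le C(1+|\zeta|)^2e^{(2c/\pi)|\operatorname{Im}\zeta|}.$$
So the spectrum of $p$ lies in $[-2c/\pi,2c/\pi]$.

Finally, (11) gives $(|F|*\varphi)(t)\le2t^2+C$ for real $t$. Hence $F$ is a tempered distribution. The Fourier transform of $\varphi$ has no zeros, so $F$ and $p$ have the same spectrum. ∎

### 5.3 Bound on the Mean Rate

**Theorem 2:** If $\limsup(\log n_d)/\sqrt d\le c$ with $0\le c<\infty$, then
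$$\limsup_{d\to\infty}I_d(n_d)\le I(2c/\pi).$$
The same bound holds for the mean rates of arbitrary safe surrogates of rank at most $n_d$.

*Proof:* By Lemma 1 it suffices to treat surrogates. Take a subsequence along which their mean rates approach the upper limit, and apply Lemmas 2 and 3. By (10), $J_d(F_d)\to J(F)$. It remains to show that $F$ is admissible.

Fix $|\rho|<1$ and choose $a,b$ with $a\cdot b/d\to\rho$. The variables $(g_a+g_b)/2$ and $(g_a-g_b)/2$ are independent scaled binomial variables. Apply the local de Moivre–Laplace theorem to them and to $g_a$. For continuous $\phi$ of compact support, it shows that
$$\mathrm E[\phi(g_a,g_b)\mid g_a=s]-\mathrm E[\phi(H,G)\mid H=s]\to0$$
uniformly over the support of $\gamma_d$. By (10),
$$\mathrm E\bigl[\phi(g_a,g_b)\,(F_d-F)(g_a,y)\bigr]\to0,$$
and the same holds with $(F_d-F)(g_b,y)$.

Put $\Delta=F(g_a,y)-F(g_b,y)$, and define $\Delta_d$ likewise from $F_d$. Let $\beta(g_a,g_b)$ be a continuous cutoff of compact support with values in $[0,1]$. Then
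$$e^{\Delta_d}\ge\beta e^{\Delta}(1+\Delta_d-\Delta).$$
Multiply by $q(y|g_b)$, sum over $y$ and take expectations. The left side is at most one by safety, and the contribution of $\Delta_d-\Delta$ tends to zero. Letting $d\to\infty$ and then $\beta\uparrow1$ gives (6). ∎

## 6 Construction of Approximating Family

We now reverse the argument. Write $e_2(x)=e^x-1-x\ge0$.

### 6.1 Choice of the Origin

**Lemma 4:** Let a finite model with at least two parameter values have a strictly safe surrogate of rank $n$. Then its rates can be approached arbitrarily closely by conservative randomized approximations of dimension $n$.

*Proof:* Write $f_\theta=\lambda_\theta\cdot h$ with $h:\mathcal X\to\mathbb R^n$, and put $m_b=\mathrm E_bh$. By Jensen's inequality, $m_b$ lies in the open cone
$$\{v:(\lambda_a-\lambda_b)\cdot v<0\text{ for all }a\ne b\}.$$
This cone therefore contains a basis $v_{b1},\dots,v_{bn}$ with sum $m_b$. Define
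$$A_b(t)=\tfrac12\,\mathrm E_b\bigl[1-2\delta+(1+\delta)e^{t\cdot h}+\delta e^{-t\cdot h}\bigr].$$
Then $A_b(0)=1$ and $\nabla A_b(0)=m_b/2$. Choose $\delta\in(0,\frac12)$ so small that $A_b(\lambda_a-\lambda_b)<1$ for all $a\ne b$. Choose $\kappa<1$ and $\sigma>1$ with $\kappa(1+\delta)>\sigma$.

For a positive integer $K$ and positive numbers $\mu$ and $w_{bi}$, put
$$Z(\lambda)=\mu\sum_xe^{\lambda\cdot h(x)}+1+\frac1K\sum_b\Bigl[2\kappa A_b(\lambda-\lambda_b)^K+\sum_iw_{bi}e^{K(\lambda-\lambda_b)\cdot v_{bi}}\Bigr].$$
The terms after the first sum expand into $\sum_{v\in\mathcal V}o_ve^{\lambda\cdot v}$. Here $o_v>0$, and the finite set $\mathcal V$ does not depend on $\mu$ or $w$.

Adjoin $\mathcal V$ to the alphabet and set $h(v)=v$. Let the channel replace the observation, with probability $\mu$, by a uniform element of $\mathcal V$. Take the origin proportional to $\mu$ on $\mathcal X$ and to $o_v$ on $\mathcal V$. Then $\psi=\log Z+\text{const}$.

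The requirement $\lambda(b)=\lambda_b$ reads
$$\nabla Z(\lambda_b)=Z(\lambda_b)\,\mathrm E_{\tilde S_b}h\qquad(b\in\mathcal T).$$
This is a square linear system for $w$. When $\mu=0$ and $K\to\infty$, its coefficients tend to those of
$$\kappa m_b+\sum_iw_{bi}v_{bi}=m_b\qquad(b\in\mathcal T).$$
The limit system has the unique solution $w_{bi}=1-\kappa$. So for large $K$ the solution is positive, and $Z(\lambda_b)\to1$.

Fix a large $K$ for which $\sigma Z(\lambda_b)<\kappa(1+\delta)$ for all $b$. Positivity and this inequality persist for small $\mu>0$. The probabilities $\hat S_b(v)$, $v\in\mathcal V$, stay bounded away from zero as $\mu\to0$. The rates
$$D(\hat S_a\|\hat S_b)=(\lambda_a-\lambda_b)\cdot\mathrm E_{\tilde S_a}h-\log Z(\lambda_a)+\log Z(\lambda_b)$$
can thus be made as close to $\mathrm E_a(f_a-f_b)$ as desired.

To verify (1), consider
$$B(t)=\mathrm E_{\hat S_b}e_2(t\cdot h)=\frac{Z(\lambda_b+t)-Z(\lambda_b)-t\cdot\nabla Z(\lambda_b)}{Z(\lambda_b)}.$$
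Each term of $Z$ is convex and contributes a nonnegative amount. Keep only the term with $A_b^K$ and use $A^K-1\ge K(A-1)$. This gives
$$B(t)\ge\frac{2\kappa\,(A_b(t)-1-t\cdot m_b/2)}{Z(\lambda_b)}\ge\sigma\,\mathrm E_be_2(t\cdot h).$$
Also $B(t)\ge\sum_{v\in\mathcal V}\hat S_b(v)e_2(t\cdot v)$. Combine the two bounds with the weights $1/\sigma$ and $1-1/\sigma$. For small $\mu$ we obtain $B(t)\ge\mathrm E_{\tilde S_b}e_2(t\cdot h)$ for all $t$.

Since the means agree, $\mathrm E_{\hat S_b}e^{t\cdot h}\ge\mathrm E_{\tilde S_b}e^{t\cdot h}$. Now (1) follows from the standard duality
$$D(\mathcal R_{\bar h}\|S)=\sup_t\bigl[t\cdot\bar h-\log\mathrm E_Se^{t\cdot h}\bigr].\qquad ∎$$

### 6.2 Localization

From now on we assume the nondegeneracy condition
$$\alpha_y=\mathrm E[G\,q(y|G)]\ne0\quad\text{for some }y. \tag{13}$$
It holds whenever some $q(y|\cdot)$ is monotone and nonconstant. Call $F$ *strictly admissible* if $\Psi_\rho(F)\le-\eta(1-\rho)$ for some $\eta>0$ and all $|\rho|<1$.

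For continuously differentiable $F$, put $\Delta_y=F(s,y)-F(t,y)$ and
$$\Gamma_F(s,t)=\frac1{(s-t)^2}\sum_y\Bigl[q(y|t)\,e_2(\Delta_y)-\tfrac12\bigl(q(y|s)-q(y|t)\bigr)\Delta_y\Bigr].$$
This function extends continuously to the diagonal. On bounded subsets of $C^1$, the map $F\mapsto\Gamma_F$ is Lipschitz into the uniform norm, with a constant independent of the interval of definition. For $F$ of polynomial growth, exchangeability of $G$ and $H$ gives
$$\Psi_\rho(F)=\mathrm E\bigl[(H-G)^2\,\Gamma_F(H,G)\bigr]. \tag{14}$$

**Lemma 5:** For $\omega>0$, the supremum (7) is unchanged if $F$ is restricted to strictly admissible Schwartz functions with spectrum in the open interval $(-\omega,\omega)$.

*Proof:* The function $F_0=\alpha_yg/4$ belongs to $\mathcal B_0$. It is strictly admissible because
$$\Psi_\rho(F_0)\le\sum_y\Bigl[e^{\alpha_y^2(1-\rho)/16}-1-\tfrac14\alpha_y^2(1-\rho)\Bigr]\le-\tfrac18(1-\rho)\sum_y\alpha_y^2 .$$
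The functional $\Psi_\rho$ is convex and vanishes at zero. Mixing in a little of $F_0$ therefore makes any admissible function strictly admissible, and multiplication by $\kappa\in(0,1)$ keeps it so. It suffices to approximate $\kappa F$, where $F\in\mathcal B_\omega$ is strictly admissible.

Take a Schwartz function $w$ with $0\le w\le1=w(0)$ and spectrum in $[-1,1]$. For $T\ge2$ put
$$F_T(g,y)=\kappa\,w(g/T^2)\,F(rg,y),\qquad r=1-1/T .$$
This is a Schwartz function of bandwidth at most $r\omega+T^{-2}$, which is less than $\omega$ for large $T$. The functions $F_T$ and their derivatives are bounded by a fixed polynomial. They converge locally uniformly to $\kappa F$ and its derivative. Hence $J(F_T)\to J(\kappa F)$, and $\Gamma_{F_T}\to\Gamma_{\kappa F}$ locally uniformly.

Put $\Lambda_y(s,t)=(1+e^{F(s,y)})(1+e^{-F(t,y)})$. Since $e_2(x)\le x^2(1+e^x)$, there is a fixed polynomial $\Pi$ with
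$$|\Gamma_{F_T}(s,t)|\le\Pi(s,t)\sum_y\Lambda_y(rs,rt)^\kappa .$$
Admissibility at $\rho=0$ shows that $\mathrm Ee^{F(G,y)}$ and $\mathrm E[q(y|G)e^{-F(G,y)}]$ are finite. Together with (6), this bounds $\mathrm E[q(y|G)\Lambda_y(H,G)]$ uniformly in $\rho$.

All moments of $1/q(y|G)$ are finite. So Hölder's inequality bounds $\mathrm E\Lambda_y(H,G)^{\kappa_1}$ uniformly in $\rho$ for every $\kappa_1\in(\kappa,1)$. The density of $(rH,rG)$ is at most $r^{-2}$ times that of $(H,G)$. Consequently $\Gamma_{F_T}(H,G)$ is bounded in some $L^p$ with $p>1$, uniformly in $T$ and $\rho$.

It follows that $\Gamma_{F_T}(H,G)$ converges in $L^{p_1}$ for $1<p_1<p$, uniformly in $\rho$. By (14) and Hölder's inequality,
$$\sup_\rho\frac{|\Psi_\rho(F_T)-\Psi_\rho(\kappa F)|}{1-\rho}\to0 .$$
So $F_T$ is strictly admissible for large $T$. ∎

### 6.3 Choice of the Statistic

**Lemma 6:** Let $F$ be a strictly admissible Schwartz function with spectrum in $(-\omega,\omega)$. For some $c_1<\pi\omega/2$ and all large $d$, there are strictly safe surrogates of rank at most $\exp(c_1\sqrt d)$ whose mean rates tend to $J(F)$.

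*Proof:* Choose $\omega_1<\omega$ with $F\in\mathcal B_{\omega_1}$, and choose $r\in(\omega_1/\omega,1)$. For each $y$ put
$$P(u)=F\Bigl(\frac{\sqrt d}r\operatorname{artanh}(ru),\,y\Bigr),\qquad F_d(g,y)=P(g/\sqrt d).$$
As a function of $g\in[-\sqrt d,\sqrt d]$, the argument of $F$ has modulus at least $|g|$ and derivative at most $1/(1-r^2)$. It tends to the identity locally in $C^1$. Since $F$ and its derivative vanish at infinity, $F_d-F\to0$ in the norm of $C^1[-\sqrt d,\sqrt d]$. In particular, $J_d(F_d)\to J(F)$.

We check safety next. Let $a$ and $b$ differ in $sd\ge1$ coordinates. Then $g_a=U+\sqrt s\,V$ and $g_b=U-\sqrt s\,V$, where $U$ and $V$ are independent scaled sums of signs with variances $1-s$ and $1$. As in (14),
$$\mathrm E_b\,e^{F_d(g_a,y)-F_d(g_b,y)}-1=4s\,\mathrm E\bigl[V^2\,\Gamma_{F_d}(U+\sqrt s\,V,\,U-\sqrt s\,V)\bigr]. \tag{15}$$
Replacing $\Gamma_{F_d}$ by the bounded continuous function $\Gamma_F$ changes the last expectation by $o(1)$, uniformly in $s$. If $U$ and $V$ are then replaced by normal variables, the expectation is at most $-\eta/2$. For $0<s<1$ this is strict admissibility with $\rho=1-2s$, and the endpoints follow by continuity.

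Along any sequence with $d\to\infty$ and $s\to s_0$, the discrete expectation tends to the normal one at $s_0$. For $s_0>0$ this follows from the central limit theorem and $\mathrm EV^4\le3$. For $s_0=0$, the same moment bound and independence give the limit $\mathrm E\Gamma_F(G,G)$. Thus, for large $d$, the right side of (15) is at most $-\eta s\le-\eta/d$ for all $a\ne b$.

It remains to reduce the rank. We have $|F(\zeta,y)|\le Ce^{\omega_1|\operatorname{Im}\zeta|}$, and $|\operatorname{Im}\operatorname{artanh}|<\pi/4$ on the unit disc. By Cauchy's estimates on $|u|<1/r$, the absolute values of the Taylor coefficients of $P$ sum to at most
$$B=C\exp\bigl(\pi\omega_1\sqrt d/(4r)\bigr).$$
Every power of $g/\sqrt d=\sum_i z_i/d$ is a convex combination of characters. Hence $F_d=\sum_Ac_A\chi_A(z)$ with $\sum_A|c_A|\le B$.

As in [6], draw $N=\lceil4B^2d^5\rceil$ sets $A$ independently, with probabilities proportional to $|c_A|$. Average the corresponding functions $\|c\|_1\operatorname{sign}(c_A)\chi_A$. By Hoeffding's inequality, the probability that this average differs from $F_d$ by more than $d^{-2}$ at some $z$ is at most $2^{d+1}e^{-2d}<1$.

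Fix a successful draw for each $y$ and substitute $z_i=\theta_i\xi_i$. Since $\chi_A(z)=\chi_A(\theta)\chi_A(\xi)$, the resulting surrogate has rank at most
$$|\mathcal Y|N=\exp\bigl((\pi\omega_1/(2r)+o(1))\sqrt d\bigr).$$
Its mean rate differs from $J_d(F_d)$ by at most $2d^{-2}$. It is strictly safe for large $d$ because $e^{2/d^2}(1-\eta/d)<1$. ∎

**Theorem 3:** Assume (13). If $(\log n_d)/\sqrt d\to c$ with $0<c<\infty$, then
$$\lim_{d\to\infty}I_d(n_d)=I(2c/\pi).$$

*Proof:* Theorem 2 gives one inequality. Lemmas 5, 6 and 4, applied in this order with $\omega=2c/\pi$, give the other. ∎

## 7 Illustrative Example: Logistic Regression

Let $y=\pm1$, fix $\tau>0$, and put
$$q(y|g)=\frac{e^{\tau yg}}{2\cosh\tau g},\qquad m=\mathrm E[G\tanh\tau G].$$
All assumptions hold, and $0<m<\sqrt{2/\pi}$. Functions of $g$ alone do not contribute to $J$. The exact mean rate therefore tends to $J(\ell)=\tau m$, which grows without bound with $\tau$.

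### 7.1 Statistics of Moderate Dimension

**Theorem 4:** In the logistic model, if $\log n_d=o(\sqrt d)$, then $\limsup I_d(n_d)\le4m^2<8/\pi$.

*Proof:* By Theorem 2 it suffices to bound $I(0)$. The members of $\mathcal B_0$ are polynomials in $g$. At $\rho=0$, admissibility reads
$$\sum_y\mathrm E\,e^{F(G,y)}\cdot\mathrm E\bigl[q(y|G)e^{-F(G,y)}\bigr]\le1. \tag{16}$$
A degree above two makes one of the factors infinite. After averaging over the symmetry $(g,y)\mapsto(-g,-y)$, we may take $F=\alpha yg-\beta g^2/2$. Finiteness requires $-1<\beta\le1$.

Evaluate the first factor, which does not depend on $y$, and apply Jensen's inequality to the remaining sum. This gives
$$\frac{\alpha^2}{2(1+\beta)}-\frac12\log(1+\beta)-\alpha m+\frac\beta2\le0 .$$
Hence $\alpha^2/4\le\alpha m$, and $J(F)=\alpha m\le4m^2$. ∎

In the limit, such approximations retain less than the fraction $3.2/\tau$ of the mean rate. This includes the statistics of Theorem 1, whatever origin is chosen for them.

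### 7.2 Dimension Needed for a Given Accuracy

**Lemma 7:** For all large $\omega$, with $C$ depending only on $\tau$,
$$\exp(-\pi\omega/\tau-C\sqrt\omega)\le J(\ell)-I(\omega)\le C\exp(-\pi\omega/\tau).$$

*Proof:* Write $F=\ell+u$. Draw $Y$ from $q(\cdot|H)$ and put $\Xi=u(H,Y)-u(G,Y)$. Then
$$\Psi_\rho(F)=\mathrm E\,\Xi+\mathrm E\,e_2(\Xi). \tag{17}$$

*Upper bound.* The second derivative of $\log\cosh\tau g$ has the Fourier transform $\pi s/\sinh(\pi s/(2\tau))$. So $\ell+r\in\mathcal B_\omega$ for
$$r(g)=-\int_{|s|>\omega}\frac{e^{\mathrm isg}}{2s\sinh(\pi s/(2\tau))}\,ds .$$
The derivative of $r$ is bounded by $\delta=Ce^{-\pi\omega/(2\tau)}$.

Take $u=r(g)-\nu yg$ with $\nu=16\delta^2/m$. For large $\omega$ we have $\nu\le\delta$, so $|\Xi|\le2\delta|H-G|$. Consequently
$$\mathrm E\,e_2(\Xi)\le2\bigl(e^{4\delta^2(1-\rho)}-1\bigr)\le16\delta^2(1-\rho)=-\mathrm E\,\Xi .$$
Thus $F$ is admissible, and $J(\ell)-J(F)=16\delta^2$.

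*Lower bound.* Let $F\in\mathcal B_\omega$ be admissible and put $L=J(\ell)-J(F)$. We may assume $L<1/3$ and $\mathrm EF(G,y)=0$ for both $y$. At $\rho=0$ we have $\mathrm E\,\Xi=-L$, so (17) gives $\mathrm E\,e_2(\Xi)\le L$.

The function $e_2(-|x|)$ is convex and lies between $\min(x^2,1)/3$ and $e_2(x)$. Hence $\mathrm E|\Xi|\le\sqrt{3L}$. Keeping only $Y=1$ and averaging over $G$, we get
$$\int|u(g,1)-u_0|\,q(1|g)\,\varphi(g)\,dg\le\sqrt{3L},\qquad u_0=\mathrm Eu(G,1).$$

We test this against
$$\phi(g)=\frac d{dg}\,e^{-g^2+\mathrm ivg},\qquad v=\omega+2+\sqrt{8\pi\omega/\tau}.$$
This function has integral zero and satisfies $|\phi|\le Cv\,q(1|g)\varphi(g)$. Therefore
$$\Bigl|\int u(g,1)\phi(g)\,dg\Bigr|\le Cv\sqrt L. \tag{18}$$

For the contribution of $\ell$, integrate by parts and move the contour to $\operatorname{Im}g=\pi/\tau$. It crosses one pole, at $\mathrm i\pi/(2\tau)$, so
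$$\int\ell(g,1)\phi\,dg=\int(\tau\tanh\tau g-\tau)e^{-g^2+\mathrm ivg}\,dg=2\pi\mathrm i\,e^{\pi^2/(4\tau^2)}e^{-\pi v/(2\tau)}+O(e^{-\pi v/\tau}). \tag{19}$$

For the contribution of $F$, Jensen's inequality bounds both factors in (16) from below. Hence both are also bounded from above. As in Lemma 2, this gives $\mathrm Ee^{|F(G,y)|/2}\le C$. By (2), $\mathrm E|F(G+t,y)|\le t^2+C$, and so
$$\int|F(g,1)|(1+g^2)^{-2}\,dg\le C .$$
These constants depend on neither $F$ nor $\omega$.

The Fourier transform of $\phi$ is $\mathrm is\sqrt\pi\,e^{-(s-v)^2/4}$. Multiply it by a smooth cutoff of fixed shape, equal to one for $s\le\omega+1$ and to zero for $s\ge\omega+2$. Call the inverse transform of the product $\phi_1$. Since $F\in\mathcal B_\omega$, replacing $\phi$ by $\phi_1$ does not change the integral against $F$.

The product and its first four derivatives have $L^1$ norms at most
$$Cv\,e^{-(v-\omega-2)^2/8}=Cv\,e^{-\pi\omega/\tau}.$$
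Hence $|\phi_1(g)|\le Cv\,e^{-\pi\omega/\tau}(1+g^2)^{-2}$, and
$$\Bigl|\int F(g,1)\phi\,dg\Bigr|\le Cv\,e^{-\pi\omega/\tau}.$$
For large $\omega$ this is negligible compared with (19). Then (18) gives $L\ge e^{-\pi v/\tau}/(Cv^2)$, which is the required bound. ∎

**Theorem 5:** In the logistic model, let $n_d(\varepsilon)$ be the least $n$ with $I_d(n)\ge I_d^*-\varepsilon$. The lower and the upper limit of $(\log n_d(\varepsilon))/\sqrt d$ as $d\to\infty$ are both
$$\frac\tau2\log\frac1\varepsilon+O\Bigl(\sqrt{\log\frac1\varepsilon}\Bigr)\qquad(\varepsilon\to0),$$
where the implied constant depends only on $\tau$.

*Proof:* Let $c>0$. If $J(\ell)-I(2c/\pi)>\varepsilon$, then $n_d(\varepsilon)>e^{c\sqrt d}$ for large $d$ by Theorem 2. If $J(\ell)-I(2c/\pi)<\varepsilon$, then $n_d(\varepsilon)\le e^{c\sqrt d}$ for large $d$ by Theorem 3. By Lemma 7, the difference in question equals $\exp(-2c/\tau+O(\sqrt c))$ for large $c$. ∎

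## 8 Concluding Remarks

In the logistic model considered here, the main cost of global approximation lies in the restriction (1). Polynomially many statistics preserve almost all of the relative entropy. A conservative estimator needs a dimension exponential in $\sqrt d$ to make comparable use of it.

Theorem 2 uses only the rank of the surrogate and the inequality (3). The obstacle therefore cannot be removed by weakening the covariance condition of [1], by searching a wider class of origins, or by discounting a low-rank log-likelihood until it becomes safe.

The results are asymptotic in $d$ and rely on the symmetry of binary regressors and coefficients. The construction of Lemma 4 adds dummy symbols to the alphabet, although they are recorded with arbitrarily small probability. It reproduces the rates of the posterior odds, but it does not make $\hat S_\theta$ close to $S_\theta$. For deterministic statistics on the original alphabet, all the impossibility results hold. Whether the bound of Theorem 2 can be attained in that narrower class remains open.
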